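# Exact High-Dimensional Minimax Dynamic Regret with Decision Predictions via Nuclear-Norm Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex optimization with $G$-Lipschitz losses, in which an untrusted prediction of each round's minimizer arrives before the decision. Known guarantees judge predictions by their summed error, which cannot distinguish a persistent bias from noise that averages out. We determine what such predictions are worth. Stack the minimizers and predictions as the rows of $U$ and $Y$, and let $V$ be the least nuclear norm of $U-HY$ over lower-triangular matrices $H$. For every compact convex set of admissible Gram matrices of these rows, the minimax dynamic regret on a Euclidean ball of dimension $d\ge 3T$ is **exactly $G$ times the largest value of $V$ on the set**. The upper bound holds on every compact convex domain and uses one subgradient per round.

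The set need not be known. On a domain of diameter $D$, one algorithm attains the values of $M$ given sets at once, up to a factor $1+O(\varepsilon)$ and an additive $O(GD\varepsilon^{-1}\log(M+\log T))$. If the prediction errors on every interval $I$ sum to a vector of norm at most $\sigma\sqrt{|I|}$, the same algorithm has regret $\tilde O(G(D+\sigma+(\sigma T)^{1/3}P_T^{2/3}))$, where $P_T$ is the path length. In high dimension, with $\sigma\le D/4$ and $P_T\le\sigma T$, the last term is optimal up to logarithms. For bounded, asymptotically stationary inputs, we give a spectral formula for the optimal regret per round, which is tight once $d/\log T\to\infty$.

## 1 Introduction

Dynamic regret compares an online learner with the minimizers $x_1^*,\dots,x_T^*$ of the individual losses. Gradient methods achieve $O(R^*)$, where $R^*=G\sqrt{T(D^2+2DP_T)}$ (Zinkevich, 2003; L. Zhang et al., 2018). The starting point of this work is a paper of W. Zhang, which gives the learner untrusted predictions $\tilde x_t$ of the minimizers. By aggregating experts, it obtains regret $O(\min\{R^*,G\bar E_T\}+GD\log\log T)$, where $\bar E_T=\sum_t\|\tilde x_t-x_t^*\|$.

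That bound is the better of ignoring the predictions and copying them. It leaves open how much a prediction is worth and how it should be used. The experiments of that paper show why this matters. Their predictions are minimizers plus independent noise, so $\bar E_T$ grows linearly and the bound eventually gives them no credit.

No analysis in terms of $P_T$ and $\bar E_T$ can repair this. Suppose the minimizer is fixed and every error has norm $\sigma$. In high dimension, equal errors can force regret $G\sigma\sqrt T$, while mutually orthogonal errors allow polylogarithmic regret (Section 6).

We show that the right quantity is
$$V=\min_{H\text{ lower triangular}}\|U-HY\|_*,$$
the nuclear-norm distance from the minimizers to the causal linear filterings of the predictions. An optimal learner filters the predictions and subtracts a weighted sum of past gradients.

Table 1: Guarantees for Lipschitz convex losses. Lower bounds are on Euclidean balls. The error measure $\sigma_T$ is defined in (1).

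| Result | Feedback per round | Dynamic regret | Lower bound proved here |
|---|---|---|---|
| L. Zhang et al. (2018) | one subgradient | $O(R^*)$, no predictions | – |
| W. Zhang | $O(\log T)$ queries | $O(\min\{R^*,G\bar E_T\}+GD\log\log T)$ | – |
| Theorem 1 | one subgradient | $GV(\mathcal S)$ for a convex model $\mathcal S$ | exact, $d\ge3T$ |
| Theorems 3, 4 | one subgradient | $\tilde O(G(D+\sigma_T+(\sigma_TT)^{1/3}P_T^{2/3}))$ | last term, $d\ge 3T$, $P_T/T\le\sigma_T\le D/4$ |
| Theorem 5 | one subgradient | $GT(v+o(1))$ for stationary inputs | exact rate, $d/\log T\to\infty$ |

The contributions are the following.

- **An exact value.** For every compact convex second-moment model of minimizers and predictions, we find the minimax regret on balls of dimension $d\ge3T$, including the constant. Randomization and full information do not lower it.
- **Adaptation without trust.** One algorithm nearly attains the values of all models in a given finite list. It also keeps the guarantee of W. Zhang up to constants, and it evaluates no losses.
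- **A faster rate from noisy predictions.** Errors that cancel give the rate $T^{1/3}P_T^{2/3}$, previously associated with curved losses, for all Lipschitz convex losses. The algorithm knows neither the noise level nor the path length.
- **A spectral formula.** For stationary inputs, the best filter minimizes the integral of the *square root* of the residual spectral density. One algorithm attains this rate asymptotically without knowing the spectrum.

## 2 Related Work

### 2.1 Dynamic Regret in Online Convex Optimization

Yang et al. (2016) study regret against the minimizers under several kinds of feedback. The rate $T^{1/3}P_T^{2/3}$ is known for strongly convex and exp-concave losses (Baby & Wang, 2021; Wang et al., 2026; Li et al., 2026). Our partition of time by local path length follows that literature.

Z. Zhang et al. (2023), Jacobsen & Orabona (2024) and Jacobsen et al. (2025) treat the comparator sequence as a single signal with a chosen dictionary, norm or kernel. Lemma 1 with $H=0$ is the kernelized gradient descent bound of the last paper. Jacobsen & Orabona also prove lower bounds for unconstrained learners. We show that adding a causal filter and optimizing over both objects gives the exact value of the game with predictions.

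Orthogonal hard instances are classical (Nemirovski & Yudin, 1983; Abernethy et al., 2008). Drori & Taylor (2020) use duality over Gram matrices to derive optimal offline methods.

### 2.2 Online Learning with Predictions and Advice

Earlier work uses predicted gradients (Rakhlin & Sridharan, 2013), dynamical models (Hall & Willett, 2013), or suggested decisions under movement costs (Christianson et al., 2022). Chen et al. (2015) model correlated prediction noise in a tracking problem with switching costs. Classical filtering (Wiener, 1949; Kalman, 1960) minimizes the Frobenius norm of $U-HY$, and Section 6 compares it with our criterion. To our knowledge, no exact minimax value was known for dynamic regret with decision predictions.

### 2.3 Expert Aggregation and Small-Loss Bounds

Our meta-algorithm uses the Prod update (Cesa-Bianchi et al., 2007) and experts that are awake on dyadic intervals (Daniely et al., 2015). Sakaue (2026) bounds linearized regret minus a fraction of its absolute version, and rescales the subgradients sent to base learners. Lemma 3 uses these two devices in a form that can be nested.

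Sakaue also obtains regret $O(GD\sqrt d)$ on a ball when the losses share a minimizer. The condition $d\ge3T$ in Theorem 1 is therefore necessary up to a constant factor.

## 3 Problem Setup

There are $T\ge2$ rounds. In round $t$ the learner sees $\tilde x_t\in\mathbb R^d$, plays $x_t\in\mathcal K$, and receives one subgradient $g_t\in\partial f_t(x_t)$. Under *full information* it receives $f_t$ instead. The learner knows $T$, $G$ and $\mathcal K$.

### 3.1 Assumptions

**Assumption 1.** *The set $\mathcal K\subset\mathbb R^d$ is compact and convex, with diameter $D>0$.*

**Assumption 2.** *Each $f_t$ is convex and $G$-Lipschitz, and $\|g_t\|\le G$.*

An instance includes a choice of minimizers $x_t^*\in\arg\min_{\mathcal K}f_t$. Our upper bounds allow predictions outside $\mathcal K$, while our lower bounds keep them inside. We write $\Pi_A$ for projection onto $A$, $B(c,r)$ for a closed ball, and $\bar x_t=\Pi_{\mathcal K}(\tilde x_t)$.

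### 3.2 Performance Measure

Let $\mathrm{DReg}_T=\sum_t[f_t(x_t)-f_t(x_t^*)]$, $P_T=\sum_{t<T}\|x_{t+1}^*-x_t^*\|$ and $e_t=\tilde x_t-x_t^*$. Cancellation of errors is measured by
$$\sigma_T=\max_{I\subseteq[T]\text{ an interval}}\ |I|^{-1/2}\Big\|\sum_{t\in I}e_t\Big\|.\tag{1}$$

Let $U,Y\in\mathbb R^{T\times d}$ have rows $x_t^*$ and $\tilde x_t$. Let $\Sigma\in\mathbb R^{2T\times2T}$ be the Gram matrix of these $2T$ rows, and let $\mathcal L$ be the space of lower-triangular $T\times T$ matrices. Put
$$C_H(\Sigma)=[I,-H]\,\Sigma\,[I,-H]^\top,\qquad V(\Sigma)=\min_{H\in\mathcal L}\operatorname{tr}\big(C_H(\Sigma)^{1/2}\big)=\min_{H\in\mathcal L}\|U-HY\|_*.$$
Here $\|\cdot\|_*$ is the sum of the singular values.

A **model** is a nonempty compact convex set $\mathcal S$ of positive semidefinite $2T\times2T$ matrices, and $V(\mathcal S)=\max_{\Sigma\in\mathcal S}V(\Sigma)$. An adversary, possibly random and adaptive, **obeys** $\mathcal S$ if $\mathbb E\Sigma\in\mathcal S$.

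Any stochastic law with known second moments gives a one-point model. For bounded sequences, upper bounds on $\sum_t\|e_t\|^2$, on $\sigma_T$, or on the speed or acceleration of the minimizers also define models, in any combination. Bounds on $P_T$ or $\bar E_T$ are not convex conditions on $\Sigma$, so Theorems 2–4 treat these quantities separately.

## 4 Algorithms

An *expert* outputs $v_t\in\mathcal K$ after seeing $\tilde x_t$, and then receives a vector $\ell_t$ with $\|\ell_t\|\le G$. When it runs alone, $x_t=v_t$ and $\ell_t=g_t$.

Fix $\varepsilon\in(0,\frac12]$. Let $\lambda=1-\varepsilon$ and $\mathcal R=\{2^{-j}D:0\le j\le\lceil\log_2T\rceil\}$.

### 4.1 Base Experts

**Filtered Kernel Descent (FKD).** The parameters are a filter $H\in\mathcal L$ and a positive definite $T\times T$ matrix $Q$. The expert computes
$$\xi_t=\sum_{s\le t}H_{ts}\tilde x_s-\sum_{s<t}Q_{ts}\hat\ell_s,\qquad v_t=\Pi_{\mathcal K}(\xi_t).$$
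With $n_t=\xi_t-v_t$, it stores
$$\hat\ell_t=\ell_t-\min\{0,\langle\ell_t,n_t\rangle\}\,n_t/\|n_t\|^2,$$
or $\hat\ell_t=\ell_t$ if $n_t=0$. This correction for constraints is due to Cutkosky (2020).

**Anchored descent.** The parameters are $\rho,R\in\mathcal R$ and a dyadic interval $I=\{(i-1)m+1,\dots,im\}\subseteq[T]$, where $i\ge2$ and $m\ge2$ is a power of two. Let $I^-$ be the preceding interval of length $m$, and set
$$c_I=\Pi_{\mathcal K}\Big(\frac1m\sum_{s\in I^-}\tilde x_s\Big),\qquad A_t=\mathcal K\cap B(\bar x_t,\rho)\cap B(c_I,R).$$
The expert is awake only on $I$ and starts from $\xi=c_I$. It outputs $v_t=\Pi_{A_t}(\xi_t)$, or $\bar x_t$ if $A_t$ is empty. It then sets $\xi_{t+1}=v_t-\frac{R}{G\sqrt m}\ell_t$.

### 4.2 Meta-Algorithm

Algorithm 1 combines $N$ experts into one. It requires that in each round some expert is awake and that the awake outputs are within distance $\Delta$ of each other.

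**Algorithm 1** (Leaky Prod, with parameters $\theta\in(0,1)$ and $\Delta$). Start with all weights $w^k=1$. In round $t$:

1. Output the weighted mean $v_t$ of the awake outputs $v_t^k$.
2. Receive $\ell_t$. For each awake $k$, let $r_t^k=\langle\ell_t,v_t-v_t^k\rangle$.
3. Multiply each awake weight $w^k$ by $1+(1-\theta)r_t^k/(G\Delta)$.
4. Send expert $k$ the vector $\ell_t^k=\ell_t$ if $r_t^k\le0$, and $\ell_t^k=\theta^2\ell_t$ otherwise.

### 4.3 The Complete Framework

For $\rho\in\mathcal R$, the **multiscale expert** $\mathcal M_\rho$ is Algorithm 1 with $\theta=\lambda^{1/3}$ and $\Delta=2\rho$. Its pool contains all anchored descent experts with this $\rho$. For each $t$, it also contains an expert that is awake only in round $t$ and outputs $\bar x_t$.

Both variants below run Algorithm 1 with $\theta=\lambda$, $\Delta=D$ and $\ell_t=g_t$.

**Variant I (finitely many models).** Given models $\mathcal S_1,\dots,\mathcal S_M$ with $M\ge0$, the pool contains:

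- one FKD expert per model, chosen by Theorem 1(a) with $\delta=GD$;
- $\mathcal M_\rho$ and projected gradient descent with step $\rho/G$, for each $\rho\in\mathcal R$;
- the expert that always outputs $\bar x_t$.

Thus $N=M+2|\mathcal R|+1$. Each round takes $O(M+\log^3T)$ projections.

**Variant II (stationary inputs).** Enumerate all pairs $(h,k)$ of finitely supported rational sequences, indexed by $j\ge0$, for which $k(\omega)=k_0+2\sum_{j\ge1}k_j\cos j\omega$ is everywhere positive. The pool consists of the FKD experts with $H_{ts}=h_{t-s}$ for $s\le t$ and $Q_{ts}=k_{|t-s|}$, over the first $T$ pairs. Take $\varepsilon=1/(2\sqrt T)$.

## 5 Main Results

### 5.1 Key Lemmas

**Lemma 1** (Filtering). *For all inputs, FKD satisfies*
$$\sum_t\langle\ell_t,v_t-x_t^*\rangle\le B_{H,Q}(\Sigma):=\tfrac12\operatorname{tr}\big(Q^{-1}C_H(\Sigma)\big)+\tfrac{G^2}2\operatorname{tr}Q.$$

Let $u_1,\dots,u_T,y_1,\dots,y_T$ be vectors in a real Hilbert space with Gram matrix $\Sigma$. Call $(z_t)_{t\le T}$ a **certificate** if
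$$\Big\|\sum_tc_tz_t\Big\|^2\le\sum_tc_t^2\quad\text{for all }c\in\mathbb R^T,\qquad\langle z_t,y_s\rangle=0\quad\text{for all }s\le t.$$
Its *value* is $\sum_t\langle z_t,u_t\rangle$.

**Lemma 2** (Duality). *The largest value of a certificate is $V(\Sigma)$. Any certificate in $\mathbb R^{2T}$ can be made orthonormal in $\mathbb R^{3T}$ without changing its inner products with the $u_s$ and $y_s$.*

Let $\psi_\theta(r)=\min\{r,\theta r\}$. This function is increasing, is at most $r$, and equals $\theta r$ for $r\ge0$.

**Lemma 3** (Aggregation). *Suppose expert $k$ is awake on the rounds $I_k$. For all points $u_t$, Algorithm 1 satisfies*
$$\sum_{t\in I_k}\psi_{\theta^3}(\langle\ell_t,v_t-u_t\rangle)\le\sum_{t\in I_k}\psi_\theta(\langle\ell_t^k,v_t^k-u_t\rangle)+\frac{G\Delta\ln N}{1-\theta}.$$

The lemmas are proved in Appendix A.

### 5.2 Individual Expert Bounds

**Theorem 1** (Exact minimax regret). *Let $\mathcal S$ be a model.*

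*(a) For every $\delta>0$ there are $H$ and $Q$ with $B_{H,Q}\le GV(\mathcal S)+\delta$ on $\mathcal S$. On any domain, this FKD has $\mathbb E\,\mathrm{DReg}_T\le GV(\mathcal S)+\delta$ against every adversary that obeys $\mathcal S$.*

*(b) Let $\mathcal K=B(0,D/2)$ and $d\ge3T$. Let $\Sigma\succeq0$ have diagonal entries at most $D^2/4$. There is a distribution over oblivious instances, all with Gram matrix $\Sigma$, on which every randomized full-information learner has $\mathbb E\,\mathrm{DReg}_T\ge GV(\Sigma)$.*

*Consequently, on this ball, if all matrices in $\mathcal S$ satisfy the diagonal bound, then under either kind of feedback*
$$\inf_{\text{learner}}\ \sup_{\text{adversary obeying }\mathcal S}\mathbb E\,\mathrm{DReg}_T=G\max_{\Sigma\in\mathcal S}\min_{H\in\mathcal L}\operatorname{tr}\big(C_H(\Sigma)^{1/2}\big).$$
*Under subgradient feedback, the identity also holds if every loss must have a unique minimizer.*

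The proof is in Appendix B.1. The diagonal bound is automatic for sequences in $\mathcal K$. Part (b) applies to each Gram matrix separately, even when the learner knows it. Its full-information instances have non-unique minimizers, since otherwise $f_t$ would reveal $x_t^*$.

**Theorem 2** (Multiscale expert). *Suppose $\sigma_T>D/T$, and let $\tau=\sigma_T\varepsilon^{-1}\ln T$. For some $\rho\in\mathcal R$ and all inputs, $\mathcal M_\rho$ satisfies*
$$\sum_t\psi_\lambda(\langle\ell_t,v_t-x_t^*\rangle)\le GD+400\,G\big[(\tau T)^{1/3}P_T^{2/3}+\tau\ln T\big].$$

The proof is in Appendix B.2.

### 5.3 Combined Guarantees

**Theorem 3** (Variant I). *Let $\Lambda=GD(1+\varepsilon^{-1}\ln N)$ and $\tau=\sigma_T\varepsilon^{-1}\ln T$. For every $k$ such that the adversary obeys $\mathcal S_k$,*
$$(1-\varepsilon)^3\,\mathbb E\,\mathrm{DReg}_T\le GV(\mathcal S_k)+\Lambda.$$
*On every instance, whether or not any model holds,*
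$$(1-\varepsilon)^3\,\mathrm{DReg}_T\le\min\Big\{\tfrac54R^*,\ G\bar E_T,\ 400\,G\big[(\tau T)^{1/3}P_T^{2/3}+\tau\ln T\big]\Big\}+\Lambda.$$

**Theorem 4** (Lower bound for errors that cancel). *Let $\mathcal K=B(0,D/2)$, $d\ge3T$, $0<\sigma\le D/4$ and $0<P\le\sigma T$. There is a distribution over instances with $\sigma_T=\sigma$ and $P_T\le P$ on which every learner has*
$$\mathbb E\,\mathrm{DReg}_T\ge\tfrac19G(\sigma T)^{1/3}P^{2/3}.$$
*Its errors $e_t$ are martingale differences of norm $\sigma$.*

The proofs are in Appendices B.3 and B.4. For fixed $\varepsilon$, the leading terms differ by a factor $O((\log T)^{1/3})$.

**Remark 1** (Unbiased noise). For martingale differences with $\|e_t\|\le\sigma$, Pinelis (1994) gives
$$\Pr\Big(\Big\|\sum_{t\in I}e_t\Big\|\ge r\Big)\le2e^{-r^2/(2|I|\sigma^2)}.$$
Hence $\sigma_T\le\sigma\sqrt{2\ln(2T^2/\delta)}$ with probability at least $1-\delta$. For independent $\mathcal N(0,s^2I_d)$ errors, Gaussian concentration likewise gives $\sigma_T\le s(\sqrt d+\sqrt{2\ln(T^2/\delta)})$. Theorem 3 therefore yields the rate $T^{1/3}P_T^{2/3}$ up to logarithms, even though $\bar E_T$ may be linear in $T$.

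We turn to stationary inputs. Let $W_t$ be the $2\times d$ matrix with rows $x_t^*$ and $\tilde x_t$. Consider a family of instances, one for each $T$, with common $G$ and $D$ and arbitrary dimensions. It **has autocovariance** $\Gamma$ if the $W_t$ are uniformly bounded and
$$\frac1T\sum_{t\le T-j}W_{t+j}W_t^\top\to\Gamma(j)\qquad\text{for each }j\ge0.$$

Set $\Gamma(-j)=\Gamma(j)^\top$. By Herglotz's theorem, $\Gamma(j)=\int e^{ij\omega}dF$ for a positive semidefinite matrix measure $F$ on the circle. Let $\Phi$ be the density of its absolutely continuous part with respect to the uniform probability measure $\nu$. For a finitely supported real sequence $h$, define
$$\hat h(\omega)=\sum_{j\ge0}h_je^{-ij\omega},\qquad s_h=(1,-\hat h)\,\Phi\,(1,-\hat h)^*,\qquad v(\Gamma)=\inf_h\int\sqrt{s_h}\,d\nu.$$

**Theorem 5** (Variant II).

*(a) On every family with autocovariance $\Gamma$, Variant II has $\limsup_T\mathrm{DReg}_T/T\le Gv(\Gamma)$.*

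*(b) Let $\Gamma$ be an autocovariance such that $\Gamma(0)$ has diagonal entries at most $D^2/4$, and let $d_T/\ln T\to\infty$. For every randomized full-information learner, even one that knows $\Gamma$, some family with autocovariance $\Gamma$ on the balls $B(0,D/2)\subset\mathbb R^{d_T}$ has $\liminf_T\mathbb E\,\mathrm{DReg}_T/T\ge Gv(\Gamma)$.*

The proof is in Appendix B.5.

## 6 Examples

### 6.1 Bias and Noise

Suppose the predictions are zero and the minimizer is a fixed vector of norm $\sigma$. Then $V=\sigma\sqrt T$. For $\sigma=D/2$, Theorem 1 returns the static minimax value $GD\sqrt T/2$ of Abernethy et al. (2008).

Now keep the minimizer fixed and let the errors be orthogonal vectors of norm $\sigma$. Both $P_T$ and $\bar E_T$ are unchanged. However, $\sigma_T=\sigma$, so Theorem 3 with $M=0$ and $\varepsilon=\frac12$ gives regret $O(G\sigma\log^2T+GD\log\log T)$.

### 6.2 Comparison with Least-Squares Filtering

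The most accurate filter need not give the best regret guarantee. The gap is the norm of triangular truncation, whose logarithmic growth is classical (Kwapień & Pełczyński, 1970).

**Proposition 1.** *Let $H_2\in\mathcal L$ minimize $\|U-HY\|_F$. Then $\|U-H_2Y\|_*\le\lceil\log_2(T+1)\rceil\,V(\Sigma)$. For some $\Sigma$, we have $\|U-H_2Y\|_*\ge\frac{\ln T}{2\pi}V(\Sigma)>0$.*

The proof is in Appendix B.6.

## 7 Conclusion

On high-dimensional balls, the minimax regret with decision predictions under any compact convex second-moment model is a nuclear-norm distance. A causal filter with a linear gradient correction attains it to any accuracy. Aggregation with one subgradient removes the need to trust any one model, and it turns unbiased noisy predictions into a $T^{1/3}$ rate.

Some limitations remain. The finite-horizon identity needs $d\ge3T$ and a convex set of Gram matrices. Theorems 3 and 4 leave a logarithmic gap. Theorem 5 gives no rate of convergence.

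## A Proofs of Lemmas

### A.1 Proof of Lemma 1

By construction, $\hat\ell_t=\ell_t+cn_t$ with $c\ge0$, $\langle\hat\ell_t,n_t\rangle\ge0$ and $\|\hat\ell_t\|\le G$. The projection satisfies $\langle n_t,v_t-x_t^*\rangle\ge0$. Therefore
$$\langle\hat\ell_t,\xi_t-x_t^*\rangle=\langle\hat\ell_t,n_t\rangle+\langle\ell_t,v_t-x_t^*\rangle+c\langle n_t,v_t-x_t^*\rangle\ge\langle\ell_t,v_t-x_t^*\rangle.$$

Let $L$ have rows $\hat\ell_t$, and let $X=U-HY$. Since $Q$ is symmetric,
$$\sum_t\langle\hat\ell_t,\xi_t-x_t^*\rangle=-\langle L,X\rangle-\tfrac12\operatorname{tr}(L^\top QL)+\tfrac12\sum_tQ_{tt}\|\hat\ell_t\|^2.$$
Completing the square gives
$$\max_L\Big\{-\langle L,X\rangle-\tfrac12\operatorname{tr}(L^\top QL)\Big\}=\tfrac12\operatorname{tr}(Q^{-1}XX^\top).\tag{2}$$
The claim follows from $XX^\top=C_H(\Sigma)$. ∎

### A.2 Proof of Lemma 2

Projecting a certificate onto the span of the $u_t$ and $y_t$ gives a certificate of the same value. We may therefore work in $\mathbb R^{2T}$, with row matrices $U,Y,Z$.

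In a normed space, the distance from a point to a subspace is the largest value at that point of a functional of norm at most one that vanishes on the subspace. The dual of the nuclear norm is the operator norm. Hence
$$V(\Sigma)=\max\{\langle Z,U\rangle:\|Z\|_{\rm op}\le1,\ \langle Z,HY\rangle=0\text{ for all }H\in\mathcal L\}.$$
Since $\langle Z,HY\rangle=\sum_{s\le t}H_{ts}\langle z_t,y_s\rangle$, these constraints say exactly that $Z$ is a certificate.

For the second claim, pad $U$ and $Y$ with $T$ zero columns, and replace $Z$ by $[Z,(I-ZZ^\top)^{1/2}]$. ∎

### A.3 Proof of Lemma 3

Put $\beta=1-\theta$ and $\eta=\beta/(G\Delta)$, so that $|\eta r_t^k|\le\beta$. The weights stay positive. Their total stays equal to $N$, because $\sum_{k\text{ awake}}w^kr_t^k=0$. Thus
$$\sum_{t\in I_k}\ln(1+\eta r_t^k)\le\ln N.$$

Let $c=-\beta^{-1}\ln(1-\beta)\ge1$. We claim that $\ln(1+x)\ge c\,\psi_\theta(x)$ on $[-\beta,\beta]$. The left side is concave and the right side is linear on each half, so it suffices to check $x=-\beta,0,\beta$. The first two give equality. The third follows from
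$$-(1-\beta)\ln(1-\beta)\le\beta-\beta^2/2\le\ln(1+\beta).$$
Consequently,
$$\sum_{t\in I_k}\psi_\theta(r_t^k)\le G\Delta\ln N/\beta.\tag{3}$$

For real $r$ and $b$, let $\kappa=1$ if $r\le0$ and $\kappa=\theta^2$ otherwise. Then
$$\psi_{\theta^3}(r+b)\le\theta\psi_\theta(r)+\psi_\theta(\kappa b).\tag{4}$$
Indeed, the left side is at most $\gamma(r+b)$ for every $\gamma\in[\theta^3,1]$, and the right side equals:

- $\theta(r+b)$, if $r\le0\le b$;
- $\theta r+b\ge r+b$, if $r\le0$ and $b<0$;
- $\theta^2r+\theta^3b\ge\theta^3(r+b)$, if $r>0$ and $b\ge0$;
- $\theta^2(r+b)$, if $b<0<r$.

Apply (4) with $r=r_t^k$ and $b=\langle\ell_t,v_t^k-u_t\rangle$, sum over $I_k$, and use (3). ∎

## B Proofs of Theorems

### B.1 Proof of Theorem 1

**Upper bound.** The function $B_{H,Q}(\Sigma)$ is continuous, and it is affine in $\Sigma$. By (2) it is a supremum of affine functions of $(H,Q)$, so it is jointly convex in them.

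The minimax theorem of Sion (1958) exchanges the infimum and the maximum of a continuous convex–concave function on convex sets, one of which is compact. Hence
$$\inf_{H,Q}\max_{\Sigma\in\mathcal S}B_{H,Q}(\Sigma)=\max_{\Sigma\in\mathcal S}\inf_{H,Q}B_{H,Q}(\Sigma)\le GV(\mathcal S).$$
For the inequality, take $Q=(C_H(\Sigma)+\gamma I)^{1/2}/G$ and let $\gamma\downarrow0$.

Convexity of $f_t$ and Lemma 1 give $\mathrm{DReg}_T\le B_{H,Q}(\Sigma)$ on every run. Since $\mathbb EB_{H,Q}(\Sigma)=B_{H,Q}(\mathbb E\Sigma)$, part (a) follows.

**Lower bound.** By Lemma 2, choose $u_t,y_t\in\mathbb R^d$ with Gram matrix $\Sigma$, together with an orthonormal certificate $(z_t)$ of value $V(\Sigma)$. Put $a_t=\langle z_t,u_t\rangle$. Draw a uniformly random orthogonal matrix $O$, and set
$$x_t^*=Ou_t,\qquad\tilde x_t=Oy_t,\qquad\zeta_t=Oz_t,\qquad f_t(x)=G|\langle\zeta_t,x\rangle-a_t|.$$
The points $x_t^*$ and $\tilde x_t$ lie in $\mathcal K$ and have Gram matrix $\Sigma$. Also $f_t(x_t^*)=0$.

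Everything observed before $x_t$ is chosen is determined by the restriction of $O$ to
$$E_t=\operatorname{span}\{y_1,\dots,y_t,z_1,\dots,z_{t-1}\}.$$
We have $z_t\perp E_t$. Given this restriction and the learner's randomness, $\zeta_t$ is therefore uniform on the unit sphere of $(OE_t)^\perp$. So $\mathbb E\langle\zeta_t,x_t\rangle=0$ and $\mathbb Ef_t(x_t)\ge Ga_t$. Summing over $t$ proves (b), and the identity follows.

**Unique minimizers.** Let $J$ be the set of rounds with $u_t\in\operatorname{span}\{y_1,\dots,y_t\}$. Let $z_t'$ be the component of $u_t$ orthogonal to this span, scaled by a positive constant small enough that $Z'$ is a certificate.

Before making $Z$ orthonormal, replace it by $(1-\delta)Z+\delta Z'$. For all small $\delta>0$, the value is at least $(1-\delta)V(\Sigma)$ and $a_t\ne0$ for every $t\notin J$.

For $\gamma\in(0,1)$, the loss $f_t^\gamma(x)=\max\{f_t(x),\gamma G\|x-x_t^*\|\}$ has the unique minimizer $x_t^*$. First use it only in the rounds of $J$. There $x_t^*$ is determined by the predictions already seen, so the lower bound argument still applies.

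In the other rounds, $f_t^\gamma=f_t$ near $x_t$ unless $|\langle\zeta_t,x_t\rangle-a_t|\le\gamma D$. Conditionally, $\langle\zeta_t,x_t\rangle$ has the law of $r\chi$, where $r\ge0$ is fixed and $\chi$ is one coordinate of a uniform unit vector in dimension $d-\dim E_t\ge2$. For small $\gamma$, the event requires $r\ge|a_t|/2$ and confines $\chi$ to an interval of length at most $4\gamma D/|a_t|$. Its probability thus tends to zero with $\gamma$, uniformly over learners.

Using $f_t^\gamma$ in all rounds therefore changes the run of a subgradient learner with vanishing probability. Regret always lies in $[0,GDT]$, so letting $\gamma\to0$ and then $\delta\to0$ completes the proof. ∎

### B.2 Proof of Theorem 2

Let $\rho$ be the least element of $\mathcal R$ that is at least $\min\{\sigma_T,D\}$. Then $\rho\le2\sigma_T$, and $x_t^*\in B(\bar x_t,\rho)$ for all $t$. Note also that $\sigma_T\le\tau$.

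**One interval.** Let $I\subseteq[T]$ be dyadic, of length $m\ge2$, with $1\notin I$. Let $p_I$ be the path length of the minimizers on $I^-\cup I$. For $t\in I$,
$$\|c_I-x_t^*\|\le\min\{D,\ \sigma_T/\sqrt m+p_I\}.$$
Hence some $R\in\mathcal R$ with $R\le2\sigma_T/\sqrt m+2p_I+D/T$ has $x_t^*\in A_t$ throughout $I$.

Consider the anchored descent expert with this $R$, and put $\eta=R/(G\sqrt m)$. Projection onto $A_t$ does not increase the distance to $x_t^*$, so
$$\langle\ell_t,v_t-x_t^*\rangle\le\frac{\|\xi_t-x_t^*\|^2-\|\xi_{t+1}-x_t^*\|^2}{2\eta}+\frac{\eta G^2}2.$$
Every $\xi_t$ is within $2R$ of $c_I$, and hence within $3R$ of every minimizer on $I$. For $t,t+1\in I$ this gives
$$\|\xi_{t+1}-x_{t+1}^*\|^2-\|\xi_{t+1}-x_t^*\|^2\le6R\|x_{t+1}^*-x_t^*\|.$$
Summing over $I$,
$$\sum_{t\in I}\langle\ell_t,v_t-x_t^*\rangle\le G\sqrt m(R+3p_I)\le G\big(2\sigma_T+5\sqrt m\,p_I+Dm/T\big).\tag{5}$$

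Call a dyadic interval *good* if it is a singleton, or if it is as above and $\sqrt m\,p_I\le\tau$. On a good interval, some expert of $\mathcal M_\rho$ has linearized regret at most $G(7\tau+D|I|/T)$. This follows from (5), or from $\|e_t\|\le\sigma_T$ for a singleton.

The pool of $\mathcal M_\rho$ has at most $2T|\mathcal R|\le T^3$ experts, and $1-\lambda^{1/3}\ge\varepsilon/3$. The overhead in Lemma 3 is therefore at most $36G\tau$. On every good interval, $\mathcal M_\rho$ thus satisfies
$$\sum_{t\in I}\psi_\lambda(\langle\ell_t,v_t-x_t^*\rangle)\le G(43\tau+D|I|/T).\tag{6}$$

**A partition.** Start from $\{1,\dots,2^{\lceil\log_2T\rceil}\}$. Repeatedly halve every interval that is not good, discarding halves disjoint from $[T]$. This partitions $[T]$ into good intervals, whose number is at most one more than the number of splits.

Among the split intervals of length $m$, at most two contain $1$ or extend beyond $T$. The others have $p_I>\tau/\sqrt m$. Since $\sum_{|I|=m}p_I\le2P_T$, there are at most $\min\{T/m,\,2P_T\sqrt m/\tau\}$ of them.

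If $P_T>0$, sum the second bound over dyadic $m\le(T\tau/P_T)^{2/3}$ and the first bound over larger $m$. Both sums are geometric. In all cases, the number of intervals in the partition is at most
$$1+2\lceil\log_2T\rceil+9T^{1/3}(P_T/\tau)^{2/3}\le8\ln T+9T^{1/3}(P_T/\tau)^{2/3}.$$
Summing (6) over the partition proves the theorem. ∎

### B.3 Proof of Theorem 3

Convexity gives $\langle g_t,x_t-x_t^*\rangle\ge f_t(x_t)-f_t(x_t^*)\ge0$. By Lemma 3, every expert $k$ in the pool satisfies
$$\lambda^3\,\mathrm{DReg}_T\le\sum_t\psi_\lambda(\langle\ell_t^k,v_t^k-x_t^*\rangle)+GD\varepsilon^{-1}\ln N.\tag{7}$$
We bound the sum for each kind of expert, using $\psi_\lambda(r)\le r$ where needed.

For the FKD expert of a model that the adversary obeys, Lemma 1 and Theorem 1(a) bound its expectation by $GV(\mathcal S_k)+GD$. For the expert that outputs $\bar x_t$, the sum is at most $G\bar E_T$.

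Gradient descent with step $\eta$ has linearized regret at most
$$\frac{D^2+2DP_T}{2\eta}+\frac{\eta TG^2}2$$
for all inputs (Zinkevich, 2003; W. Zhang, Lemmas 1–2). The best step $\eta^*$ lies in $[D/(G\sqrt T),\sqrt2D/G]$. Some step in the grid therefore lies in $[\eta^*/2,\eta^*]$, and it gives at most $\frac54R^*$.

If $\sigma_T>D/T$, Theorem 2 supplies the remaining bound. Otherwise that bound follows from $G\bar E_T\le GT\sigma_T\le GD$. ∎

### B.4 Proof of Theorem 4

Let $m=\min\{T,\lceil(2\sigma T/P)^{2/3}\rceil\}$ and $n=\lfloor T/m\rfloor$. Split the first $nm$ rounds into consecutive blocks $I_1,\dots,I_n$ of length $m$. Take orthonormal vectors $p_1,\dots,p_n,q_1,\dots,q_T$. For $t\in I_j$, set
$$u_t=\frac{\sigma}{\sqrt m}p_j,\qquad y_t=u_t+\sigma q_t,\qquad z_t=\frac1{\sqrt{2m}}\Big(p_j-\frac1{\sqrt m}\sum_{s\in I_j}q_s\Big).$$
For $t>nm$, set $u_t=u_{nm}$, $y_t=u_t+\sigma q_t$ and $z_t=0$.

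All $u_t$ and $y_t$ have norm at most $\sqrt2\sigma\le D/2$, and $\sigma_T=\sigma$. The path length is zero if $m=T$. Otherwise it is at most $\sqrt2\sigma Tm^{-3/2}\le P$.

For $t\le nm$, the vectors $z_t$ have norm $m^{-1/2}$, agree within a block, and are orthogonal across blocks. Each is orthogonal to $y_1,\dots,y_{nm}$. So $(z_t)$ is a certificate, and its value is $n\sigma/\sqrt2$.

Since $n\ge T/(2m)$ and $m\le2(2\sigma T/P)^{2/3}$, this value is at least $\frac19(\sigma T)^{1/3}P^{2/3}$. Now apply Lemma 2 and Theorem 1(b). The resulting errors form a uniformly rotated orthogonal system, so they are martingale differences. ∎

### B.5 Proof of Theorem 5

**Part (a).** Fix a pair $(h,k)$ in the enumeration. Its expert is in the pool for all large $T$. Let $X=U-HY$ have rows $X_t$, and put $\hat X(\omega)=\sum_tX_te^{-it\omega}$.

By Parseval's identity, the objective in (2) equals $\int(-\operatorname{Re}\langle\hat L,\hat X\rangle-\frac12k\|\hat L\|^2)\,d\nu$. Maximizing pointwise gives
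$$\operatorname{tr}(Q^{-1}XX^\top)\le\int\|\hat X\|^2k^{-1}\,d\nu.$$

By assumption, the Fourier coefficients of the positive measures $T^{-1}\|\hat X\|^2d\nu$ converge to those of $dF_h=(1,-\hat h)\,dF\,(1,-\hat h)^*$. The measures therefore converge weakly. In (7), the overhead is $o(T)$ and $\lambda\to1$. With Lemma 1 we obtain
$$\limsup_T\frac{\mathrm{DReg}_T}T\le\Psi(k):=\frac12\int\frac{dF_h}k+\frac{G^2}2\int k\,d\nu.$$

The measure $F_h$ is symmetric, and its absolutely continuous part has density $s_h$. For $\delta\in(0,1)$, let $k_\delta=1/\delta$ on a symmetric $\nu$-null set that carries the singular part. Elsewhere, let $k_\delta$ be $\sqrt{s_h}/G$ clipped to $[\delta,1/\delta]$. Then
$$\Psi(k_\delta)\le G\int\sqrt{s_h}\,d\nu+\frac\delta2\Big(G^2+\int dF_h\Big).$$

Approximate $k_\delta$ in $L^1(\nu+F_h)$ by even continuous functions with values in $[\delta,1/\delta]$. Approximate those uniformly by rational cosine polynomials. The value of $\Psi$ converges in both steps, so its infimum over the enumerated $k$ is at most $G\int\sqrt{s_h}\,d\nu$. This integral is continuous in the coefficients of $h$, so rational filters approach $v(\Gamma)$.

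**Part (b): a certificate.** Let $\Sigma_T$ be the $2T\times2T$ matrix with entries $\Gamma_{ij}(t-s)$. Let $a(\omega)$ and $b(\omega)$ be the rows of $\Phi(\omega)^{1/2}$. Regard $L^2(\nu;\mathbb C^2)$ as a real Hilbert space.

The vectors $e^{it\omega}a$ and $e^{it\omega}b$ realize the absolutely continuous part of $\Sigma_T$. The singular part is positive semidefinite, so we realize it in an orthogonal space. Adding the two gives vectors $u_t,y_t$ with Gram matrix $\Sigma_T$.

Since $\sqrt{s_h}=\|a-\hat hb\|$, the number $v(\Gamma)$ is the $L^1$ distance from $a$ to the real span of $\{e^{-ij\omega}b:j\ge0\}$. The Hahn–Banach theorem gives a function $z$ with $\|z(\omega)\|\le1$ almost everywhere such that
$$\langle z,a\rangle=v(\Gamma),\qquad\langle z,e^{-ij\omega}b\rangle=0\quad(j\ge0).$$
By Parseval's identity, $z_t=e^{it\omega}z$ is a certificate. Hence $V(\Sigma_T)\ge Tv(\Gamma)$ for every $T$.

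**Part (b): reducing the dimension.** By Lemma 2, take a realization $u_t,y_t$ of $\Sigma_T$ in $\mathbb R^{3T}$ with an orthonormal certificate $(z_t)$. We may assume that $a_t=\langle z_t,u_t\rangle$ satisfies $\sum_ta_t\ge Tv(\Gamma)$.

Let $A$ be a $d_T\times3T$ matrix with independent $\mathcal N(0,1/d_T)$ entries. For fixed $p,q$ and $\delta<1$, the chi-square tail bound and polarization give
$$\Pr\big(|\langle Ap,Aq\rangle-\langle p,q\rangle|>\delta\|p\|\|q\|\big)\le4e^{-d_T\delta^2/8}.$$
Take $\delta=\sqrt{8\ln(36T^3)/d_T}$, which tends to zero. Let $\mathcal E$ be the event that no pair among our $3T$ vectors has such a deviation. For large $T$, $\Pr(\mathcal E)\ge1-1/T$.

With $A'=A/\sqrt{1+\delta}$ and $c_t=(a_t-\delta D)/(1+\delta)$, set
$$x_t^*=A'u_t,\qquad\tilde x_t=A'y_t,\qquad\zeta_t=A'z_t,\qquad f_t(x)=G\max\{0,c_t-\langle\zeta_t,x\rangle\}.$$
On $\mathcal E$ this is a valid instance with $f_t(x_t^*)=0$. Its Gram matrix is entrywise within $O(\delta D^2)$ of $\Sigma_T$. To define the run off $\mathcal E$, let the learner play $0$ after any invalid history.

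Before conditioning, $\zeta_t$ is independent of $\tilde x_1,\dots,\tilde x_t,\zeta_1,\dots,\zeta_{t-1}$, because these vectors are jointly Gaussian and uncorrelated with it. Thus $\langle\zeta_t,x_t\rangle$ has mean zero and second moment at most $D^2$. By Cauchy–Schwarz on the complement of $\mathcal E$, its conditional mean given $\mathcal E$ is at most $2D/\sqrt T$. Therefore
$$\mathbb E[\mathrm{DReg}_T\mid\mathcal E]\ge G\sum_tc_t-2GD\sqrt T\ge GT(v(\Gamma)-o(1)).$$

For each large $T$, fix an outcome in $\mathcal E$ on which the expected regret is at least this large. These instances form a family with autocovariance $\Gamma$. ∎

### B.6 Proof of Proposition 1

Let $\Pi_t$ project onto $\operatorname{span}\{\tilde x_1,\dots,\tilde x_t\}^\perp$, and put $\Pi_{T+1}=0$. The projections $E_s=\Pi_{s-1}-\Pi_s$, for $2\le s\le T+1$, are mutually orthogonal.

For any $H\in\mathcal L$ and $X=U-HY$, row $t$ of $U-H_2Y$ is $\Pi_tx_t^*=\Pi_tX_t$. Writing $D_t$ for the projection onto row $t$, we get
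$$U-H_2Y=\sum_{t<s}D_tXE_s.$$

Group the pairs $(t,s)$ by the highest binary digit in which $t-1$ and $s-1$ differ. There are $\lceil\log_2(T+1)\rceil$ groups. Each is a union of rectangles $A_i\times B_i$, with the $A_i$ disjoint and the $B_i$ disjoint. For independent random signs $\epsilon_i$, its contribution equals
$$\mathbb E\Big[\Big(\sum_i\epsilon_i\sum_{t\in A_i}D_t\Big)X\Big(\sum_i\epsilon_i\sum_{s\in B_i}E_s\Big)\Big].$$
Both outer factors have operator norm at most one, so this has nuclear norm at most $\|X\|_*$. Minimizing over $H$ proves the upper bound.

For the lower bound, let the predictions be orthonormal, and let every minimizer equal $T^{-1/2}\sum_s\tilde x_s$. Then $V(\Sigma)\le\|U\|_*=\sqrt T$. In this basis, $\sqrt T(U-H_2Y)$ is the strictly upper-triangular matrix of ones. Its nonzero singular values are
$$\Big(2\sin\frac{(2j-1)\pi}{4T-2}\Big)^{-1}\ge\frac{2T-1}{(2j-1)\pi},\qquad1\le j<T.$$
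Their sum is at least $T\ln T/(2\pi)$, which gives the stated ratio. The upper bound then shows that $V(\Sigma)>0$. ∎
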